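# A Tight Simulation Lemma for Models Validated at Two Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the value error of a model whose transition error is known after one step and after $k$ steps. The optimal simulation lemma of Lobel and Parr rests on a recursion for the overlap of state distributions. Even for a model that is exact at lag $k$, that recursion permits value error linear in the effective horizon $H$. We prove a second inequality for overlaps, which forces such a model's errors at all other lags to decay. With one-step error $\delta\le1/2$, its worst-case value error has order $k\sqrt{\delta H}$ for large $H$. We give matching bounds at every horizon, treat models that are only approximately correct at lag $k$, and find the exact leading constant when $k=2$ or $\delta=1/2$. On a fixed finite state space, exactness at one lag gives a bound with no horizon dependence.

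## 1 Introduction

A learned model is often tested by rolling it out for $k$ steps and comparing its endpoint with the environment's. When data are subsampled in time, such endpoints are all that is recorded. An agent that evaluates a policy in the model also uses the predictions in between. How much does a good $k$-step prediction say about the resulting values?

It might seem to say little. A model could leave the true dynamics, rejoin them at time $k$, and repeat this forever, losing a constant amount of value in each cycle. The overlap recursion behind the tight simulation lemma (Lobel & Parr, 2024) is consistent with this behavior.

We show that the behavior is impossible if the two one-step distributions overlap at every state. A model can make and undo an error repeatedly only by using randomness, and the accumulated randomness eventually conceals the error. We first express this as an inequality between errors at different lags. We then derive tight bounds on value error, and finally a horizon-free bound for tabular models.

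## 2 Background and Related Work

We consider finite Markov Decision Processes (MDPs) with state space $\mathcal S$, rewards in $[0,1]$, discount $\gamma<1$, and effective horizon $H=1/(1-\gamma)$. A stationary policy $\pi$ induces a transition matrix $P^\pi$ and a reward vector $R^\pi$. Its value is $V^\pi=\sum_{t\ge0}\gamma^t(P^\pi)^tR^\pi$.

**Simulation Lemmas.** Kearns & Singh (2002) bound value error by one-step model error. Lobel & Parr (2024) obtain the optimal bound of this kind by tracking overlaps, and Bhamidipaty et al. (2026) use it to derive safe planning horizons. Related overlap estimates appear in Jiang et al. (2016) and Bian & Abate (2017). These results use one-step information only.

**Multi-Step Accuracy.** Talvitie (2017) studies models that correct their own errors. Asadi et al. (2019) bound value error by a sum of prediction errors over every lag up to the horizon. We assume accuracy at two lags and deduce it at the others. Order-$k$ value equivalence (Grimm et al., 2021) compares $k$-step Bellman operators, which include the rewards collected along the way. Our lag-$k$ condition concerns endpoints alone. Its exact form says that the model and environment are stochastic $k$-th roots of one matrix, and such roots need not be unique (Higham & Lin, 2011).

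**Zero-Two Laws.** The closest mathematical precedent is the zero-two law, under which overlap between successive powers of one Markov operator forces those powers to merge (Ornstein & Sucheston, 1970; Foguel, 1976). Foguel & Weiss (1973) prove an $n^{-1/2}$ estimate of this type for mixtures of commuting operators. We borrow the underlying idea that one altered step is hard to detect among $n$ random steps. The same idea drives privacy amplification by shuffling (Feldman et al., 2021). We apply it to two different chains, which need not commute.

## 3 Main Result

Fix a policy. Let $P$ and $Q$ be its transition matrices in the environment and the model, with values $V$ and $\hat V$. We give both the same reward vector $R$, since a reward error of $\epsilon_R$ adds at most $\epsilon_RH$ to the value error.

Let $\|F\|=\max_s\|F_s\|_1$, where $F_s$ is row $s$ of $F$. This norm is submultiplicative and equals $1$ on stochastic matrices. The error at lag $t$ is one minus the smallest overlap:

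$$d_t=\tfrac12\|P^t-Q^t\|=1-\min_s\sum_{s'}\min(P^t_{s,s'},Q^t_{s,s'}).$$

For an integer $k\ge2$, our conditions are

$$d_1\le\delta,\qquad d_k\le\eta. \tag{1}$$

In Lobel and Parr's notation, $\delta=\epsilon_T/2$. Let $\mathcal E=\mathcal E(H,k,\delta,\eta)$ be the supremum of $|V_s-\hat V_s|$ over all finite state spaces, rewards, starting states, and pairs satisfying (1). Because rewards lie in $[0,1]$,

$$|V_s-\hat V_s|\le\sum_{t\ge1}\gamma^td_t. \tag{2}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 3.1 The Existing Overlap Recursion

Both $P^{t+t'}$ and $Q^{t+t'}$ dominate $\min(P^t,Q^t)\min(P^{t'},Q^{t'})$, with minima taken entrywise. This gives Lobel and Parr's recursion in the form

$$1-d_{t+t'}\ge(1-d_t)(1-d_{t'}),\qquad\text{and hence}\qquad d_{t+t'}\le d_t+d_{t'}. \tag{3}$$

Thus $d_t\le\min\{1,\ t\delta,\ t\eta/k+k\delta\}$, and (2) yields

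$$\mathcal E\le\min\{H,\ \delta H^2,\ \eta H^2/k+k\delta H\}. \tag{4}$$

For $\eta=0$ this grows linearly in $H$. A more careful use of (2) and (3) cannot remove the linear growth, because the periodic sequence $1-(1-\delta)^{t\bmod k}$ satisfies both (1) and (3). We next show that no pair of chains produces this sequence when $0<\delta<1$.

### 3.2 Bounding Probability Distance at Other Lags

Suppose $d_b\le\rho$, where $0<\rho<1$. Let $A$ be $\min(P^b,Q^b)$ with its rows normalized. Then

$$P^b=(1-\rho)A+\rho B,\qquad Q^b=(1-\rho)A+\rho C \tag{5}$$

for some stochastic matrices $B$ and $C$. We can regard $A$ as a move that either chain makes when a coin lands heads.

> **Lemma 1.** Let $I$ be a set of integers in $[0,t-b]$, any two of which differ by at least $b$. There are a random stochastic matrix $W$ and i.i.d. variables $(\xi_\tau)_{\tau\in I}$ such that
> $$P^\tau(A-P^b)P^{t-\tau-b}=\mathbb E[\xi_\tau W].$$
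> Each $\xi_\tau$ equals $-1$ with probability $\rho$, and $\rho/(1-\rho)$ otherwise. Consequently, for real weights $c_\tau$,
> $$\Big\|\sum_{\tau\in I}c_\tau P^\tau(A-P^b)P^{t-\tau-b}\Big\|\le\mathbb E\Big|\sum_{\tau\in I}c_\tau\xi_\tau\Big|\le\sqrt{\frac{\rho}{1-\rho}\sum_{\tau\in I}c_\tau^2}.$$
> The same holds with $Q$ in place of $P$.

**Proof.** In the product $P^t$, independently replace the block of $b$ factors following each position $\tau\in I$ by $A$ with probability $1-\rho$, and by $B$ otherwise. Call the result $W$, so that $\mathbb EW=P^t$. Set

$$\xi_\tau=\frac{\mathbf 1\{A\text{ is chosen at }\tau\}}{1-\rho}-1.$$

Then $\mathbb E[\xi_\tau W]=P^\tau AP^{t-\tau-b}-P^t$. The inequalities follow because $\|W\|=1$ and the $\xi_\tau$ are independent, with mean zero and variance $\rho/(1-\rho)$. ∎

> **Lemma 2.** Let $P,Q$ be any stochastic matrices, and let $1\le j\le k$ and $n\ge0$ be any integers. If $d_j\le\rho$ with $0<\rho<1$, then
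> $$d_{nk+j}\le n\,d_k+\sqrt{\frac{\rho}{(1-\rho)(n+1)}}. \tag{6}$$

**Proof.** Take $b=j$ in (5), and insert the shared move at a random multiple of $k$:

$$M_P=\frac1{n+1}\sum_{i=0}^nP^{ik}AP^{(n-i)k},\qquad M_Q=\frac1{n+1}\sum_{i=0}^nQ^{ik}AQ^{(n-i)k}.$$

By Lemma 1, $\|M_P-P^{nk+j}\|$ and $\|M_Q-Q^{nk+j}\|$ are each at most the square root in (6). Corresponding summands of $M_P$ and $M_Q$ differ in norm by at most $2d_{ik}+2d_{(n-i)k}\le2nd_k$. Apply the triangle inequality and divide by two. ∎

In particular, $d_k=0$ and $d_1<1$ force $d_t=O(t^{-1/2})$, without any mixing assumption.

When $k\delta$ is large, the overlap $1-d_j$ can be exponentially small, which makes (6) weak. The next lemma removes this loss. Its proof, in Appendix A, applies Lemma 1 at a succession of time scales.

> **Lemma 3.** Assume (1) with $0<\delta\le1/2$ and $0\le\eta\le1$. Let $\kappa=\max\{1,\eta^{2/3}k\delta\}$. For a universal constant $C_0$ and all $n\ge0$ and $0\le j<k$,
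> $$d_{nk+j}\le n\eta+C_0\,\kappa\sqrt{\frac{k\delta}{n+1}}.$$

### 3.3 A Tight Two-Lag Bound on Value Error

> **Theorem 1.** Let $H\ge2$, $k\ge2$, $0<\delta\le1/2$ and $0\le\eta\le1$. Define
> $$\Phi=\min\Big\{H,\ \ \delta H^2,\ \ \frac{\eta H^2}{k}+k\min\big(\delta H,\sqrt{\delta H}\big)\Big\}.$$
> Then $\mathcal E\asymp\Phi$ whenever $\eta$ lies outside the window $(k\delta)^{-3/2}<\eta<(k\delta)^{-1}$. Inside the window, $\Phi\lesssim\mathcal E\lesssim(k\delta)^{1/3}\Phi$.

The window is empty when $k\delta\le1$, and it never contains $\eta=0$.

**Proof of the upper bounds.** For $t=nk+j$ with $0\le j<k$, we have $n\le t/k\le n+1$. Lemma 3 therefore gives $d_t\le\eta t/k+C_0\kappa k\sqrt{\delta/t}$. Also,

$$\sum_{t\ge1}t\gamma^t\le H^2,\qquad\sum_{t\ge1}\frac{\gamma^t}{\sqrt t}\le\int_0^\infty\frac{e^{-x/H}}{\sqrt x}\,dx=\sqrt{\pi H}.$$

Substituting into (2),

$$\mathcal E\le\frac{\eta H^2}{k}+C_0\kappa\,k\sqrt{\pi\delta H}.$$

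Together with (4), this gives $\mathcal E\lesssim\kappa\Phi$. If $\eta\le(k\delta)^{-3/2}$, then $\kappa=1$. Inside the window, $\kappa\le(k\delta)^{1/3}$. Finally, if $\eta k\delta\ge1$, then

$$\frac{\eta H^2}k+k\sqrt{\delta H}\ \ge\ \Big(\frac{\eta H^2}k\Big)^{1/3}\big(k\sqrt{\delta H}\big)^{2/3}=(\eta k\delta)^{1/3}H\ \ge\ H,$$

so $\Phi$ equals the right side of (4). ∎

We make four remarks.

- When $k\delta\le1/2$, Lemma 2 with $\rho=k\delta$ can replace Lemma 3. This gives the explicit bound $\mathcal E\le\eta H^2/k+k\sqrt{2\pi\delta H}$.
- Overlap is necessary. If $P=I$ and $Q$ is a deterministic $k$-cycle, then $d_k=0$ but $d_1=1$. Rewarding only the starting state gives value error asymptotic to $(1-1/k)H$.
- Fix $\delta\in(0,1/2]$ and a nonempty set of lags at which the model is exact. If their greatest common divisor is $1$, then (3) gives $d_t=0$ for all large $t$, so the value error is bounded. Otherwise its worst case grows as $\sqrt H$. For the upper bound, apply Theorem 1 to any one lag. For the lower bound, apply it to the common divisor.
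- Suppose (1) holds for an optimal policy of the environment and for an optimal policy of the model. The usual comparison (Lobel & Parr, 2024, Section 3.5) bounds the value loss of the latter by $2\mathcal E$.

### 3.4 Proof of Tightness

We prove $\mathcal E\gtrsim\Phi$ using two pairs of single-action MDPs.

**A leak.** The first pair is Lobel and Parr's. The environment stays in a state with reward $1$. At each step, the model leaves that state for a zero-reward absorbing state with probability $p=\min(\delta,\eta/k)$. Conditions (1) hold, and the value error is

$$\frac{\gamma pH^2}{1+\gamma pH}\gtrsim\min\{H,\ \delta H^2,\ \eta H^2/k\}. \tag{7}$$

**An error that is made and undone.** A state consists of a clock $c\in\mathbb Z_k$, which advances at every step, and a position $x\in\mathbb Z$. The reward is $\mathbf 1\{x>0\}$. Let $\sigma_c=1$ for the first $\lfloor k/2\rfloor$ clock values, $\sigma_c=-1$ for the last $\lfloor k/2\rfloor$, and $\sigma_c=0$ otherwise. Using a fresh $Z\sim\mathrm{Bernoulli}(\delta)$ at each step, define

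$$P:\ x\mapsto x+\sigma_cZ,\qquad Q:\ x\mapsto x-\sigma_cZ.$$

Clearly $d_1\le\delta$. From any clock value, the displacement over $k$ steps is a difference of two i.i.d. binomials. It is therefore symmetric, so $d_k=0$.

Reducing $x$ modulo $2N+1$, with reward on $\{1,\dots,N\}$, preserves both conditions and the first $N$ rewards from $(0,0)$. Letting $N\to\infty$ shows that the value error on $\mathbb Z$ is a lower bound on $\mathcal E$.

Start at $(0,0)$, and let $S_t$ be the position under $P$. Under $Q$ it is distributed as $-S_t$, so

$$V-\hat V=\sum_t\gamma^t\,\mathbb E\,\mathrm{sign}(S_t).$$

Put $e_t=\min(j,k-j)$, where $j=t\bmod k$. Among the first $t$ steps, those with sign $+1$ outnumber those with sign $-1$ by $e_t$. Hence $S_t=S'+U$, where $U\sim\mathrm{Bin}(e_t,\delta)$ and $S'$ is an independent difference of two i.i.d. binomials, with variance at most $t\delta$. By symmetry of $S'$,

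$$\psi(u):=\mathbb E\,\mathrm{sign}(S'+u)=\Pr(-u<S'\le u)\qquad(u\ge0). \tag{8}$$

In particular, every term of the value difference is non-negative.

Convolution preserves log-concavity, so the law of $S'$ is unimodal about zero. Thus $\psi$ is concave and nondecreasing on the non-negative integers, with $\psi(0)=0$. Let $w=\lceil2\sqrt{\delta H}\rceil$. For $t\le H$, Chebyshev's inequality gives $\psi(w)\ge3/4$, so

$$\psi(u)\ge\tfrac34\min(1,u/w)\ge\tfrac34\big(1-(1-1/w)^u\big).$$

Averaging over $U$,

$$\mathbb E\,\mathrm{sign}(S_t)\ge\tfrac34\big(1-(1-\delta/w)^{e_t}\big)\ge\tfrac38\min(1,e_t\delta/w).$$

Let $\bar H=\lfloor H\rfloor$ and $K=\min(k,\bar H)$. For $t\le\bar H$, we have $\gamma^t\ge1/4$ and $e_t\le K$.

We also have $\sum_{t\le\bar H}e_t\ge\bar HK/10$. If $\bar H\ge k$, the sum contains at least $\bar H/(2k)$ full periods, each contributing $\lfloor k^2/4\rfloor\ge k^2/5$. If $\bar H<k$, it is at least $\sum_{t\le\bar H}\min(t,\bar H-t)\ge\bar H^2/5$.

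Now use $\min(1,e_t\delta/w)\ge(e_t/K)\min(1,K\delta/w)$ to obtain

$$V-\hat V\ \gtrsim\ H\min\Big\{1,\frac{\min(k,H)\,\delta}{\max(1,\sqrt{\delta H})}\Big\}=\min\{H,\ \delta H^2,\ k\delta H,\ k\sqrt{\delta H}\}. \tag{9}$$

The term $H\sqrt{\delta H}$ is omitted from the last minimum because it is the geometric mean of the first two. The larger of the minima in (7) and (9) is at least $\Phi/2$. ∎

### 3.5 The Leading Constant

For long horizons, a weighted version of Lemma 2 also gives the constant.

> **Theorem 2.** Fix $k\ge2$, $0<\delta<1$ and $\eta=0$. As $H\to\infty$,
> $$\mathcal E\le(1+o(1))\,c_k\sqrt{\frac{\delta H}{1-\delta}},\qquad c_k=\frac{\sqrt2}{k}\sum_{j=1}^{k-1}\sqrt{j(k-j)}.$$
> This is an asymptotic equality if $k=2$ or $\delta=1/2$.

So for every $k$, the constant $c_k$ is the smallest that works for all $\delta$. For example, a model with exact two-step predictions has worst-case value error asymptotic to $\sqrt{\delta H/(2(1-\delta))}$. Appendix B contains the proof.

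### 3.6 Application to Tabular Models

The examples above need more states as $H$ grows. We now show that this is unavoidable, by comparing the successor representations (Dayan, 1993) of the two chains entry by entry.

> **Theorem 3.** Suppose $P^k=Q^k$ and $d_1<1$. Let $D=\sum_{i=1}^{k-1}(1-d_i)^{-1}$. For every $\gamma<1$ and all states $s,y$,
> $$\big|(I-\gamma P)^{-1}_{s,y}-(I-\gamma Q)^{-1}_{s,y}\big|\le2D,\qquad\text{and}\qquad|V_s-\hat V_s|\le D\,|\mathcal S|.$$

By (3), $D$ is finite, and $D\le2(k-1)$ when $kd_1\le1/2$.

**Proof.** Fix $y$. Let $\Pi=\gamma^kP^k=\gamma^kQ^k$ and $g=\sum_{n\ge0}\Pi^n\mathbf 1_y$, so that $g=\mathbf 1_y+\Pi g$. Write $\Gamma=g(y)\ge1$.

We use the standard minimum principle: if $f(y)\ge0$ and $f\ge\Pi f$ away from $y$, then $f\ge0$. Indeed, a negative minimum $a$ would satisfy $a\ge\gamma^ka$. Applied to $\Gamma-g$, this shows that $0\le g\le\Gamma$.

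Fix positive integers $i,j$ with $i+j=k$, and define

$$u=\gamma^jP^jg,\qquad v=\gamma^jQ^jg,\qquad z=\gamma^iQ^iu,\qquad\lambda=z(y)/\Gamma.$$

All three vectors have entries in $[0,\Gamma]$, so $0\le\lambda\le1$. Since $P$ and $Q$ commute with $\Pi$, we have $u\ge\Pi u$ and $z\ge\Pi z$. The minimum principle applied to $z-\lambda g$ gives $z\ge\lambda g$. Hence

$$u\ \ge\ \Pi u\ =\ \gamma^jQ^jz\ \ge\ \lambda v.$$

Let $\mu=\min(P^i_y,Q^i_y)$, which has mass at least $1-d_i$. The vectors $\Gamma-\gamma^iu$ and $u-\lambda v$ are non-negative, and $(\Pi g)(y)=\Gamma-1$. Therefore

$$\begin{aligned}
\langle\mu,\Gamma-\gamma^iu\rangle&\le\langle P^i_y,\Gamma-\gamma^iu\rangle=\Gamma-(\Gamma-1)=1,\\
\langle\mu,\gamma^i(u-\lambda v)\rangle&\le\langle Q^i_y,\gamma^i(u-\lambda v)\rangle=\lambda\Gamma-\lambda(\Gamma-1)\le1.
\end{aligned}$$

Adding these and using $v\le\Gamma$ gives $(1-d_i)(1-\lambda)\Gamma\le2$. It follows that

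$$v-u\le(1-\lambda)v\le\frac2{1-d_i}.$$

Exchanging $P$ and $Q$ gives the same bound on $u-v$.

Column $y$ of $(I-\gamma P)^{-1}$ is $\sum_{j=0}^{k-1}\gamma^jP^jg$, and likewise for $Q$. Summing over $j$ proves the first claim. The difference of the two inverses has zero row sums, so we may replace $R$ by $R-\frac12$. This proves the second claim. ∎

**The factor $|\mathcal S|$ is necessary.** In the clock example, take $\sigma_0=1$, $\sigma_{k-1}=-1$, and all other signs zero. Let positions lie in $\mathbb Z_N$ for an even $N\ge4$, and reward $\{1,\dots,N/2\}$. Again $d_1\le\delta$ and $d_k=0$.

At time $nk+j$ with $1\le j<k$, the two positions are distributed as $S'_n+Z$ and $S'_n-Z$. Here $S'_n$ is a lazy walk that moves in each direction with probability $\delta(1-\delta)$. This walk converges geometrically to the uniform distribution, so

$$F(x)=\delta\sum_{n\ge0}\big[\Pr(S'_n=x-1)-\Pr(S'_n=x+1)\big]$$

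converges absolutely. The function $F$ is odd, and telescoping gives

$$(1-\delta)\big(2F(x)-F(x-1)-F(x+1)\big)=\mathbf 1\{x=1\}-\mathbf 1\{x=-1\}.$$

The unique odd solution is $F(x)=(1-2x/N)/(1-\delta)$ for $1\le x<N$. As $\gamma\to1$, the value error therefore tends to

$$(k-1)\sum_{x=1}^{N/2}F(x)=\frac{(k-1)(N-2)}{4(1-\delta)}\ge\frac{|\mathcal S|-2k}{8(1-\delta)}.$$

For $k=2$, this matches the upper bound $|\mathcal S|/(1-\delta)$ up to a universal constant.

## 4 Conclusion

Once a model is known to be accurate at a second lag, the overlap recursion no longer describes its worst case. Exactness at any one lag, together with one-step overlap, reduces the growth of value error from $H$ to $\sqrt H$. On a fixed state space it removes the growth altogether.

Three refinements remain open: the factor of at most $(k\delta)^{1/3}$ inside the window of Theorem 1, the exact constant in Theorem 2 when $k\ge3$ and $\delta\ne1/2$, and the best dependence on $k$ in Theorem 3.

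## A Proof of Lemma 3

We divide a period into blocks short enough to have overlap at least $1/2$. The goal is to add their errors in squares rather than linearly, which requires representing many matrices on one probability space. We do not optimize constants.

### A.1 Measuring Families of Matrices

For a finite family $F=(F_r)$, let $\mathsf N(F)$ be the infimum of $\max_r(\mathbb E\phi_r^2)^{1/2}$ over representations

$$F_r=\mathbb E[\phi_rW].$$

Here $W$ is a single random stochastic matrix, and the $\phi_r$ are real random variables on the same probability space. We need four properties.

**(a)** We have $\|F_r\|\le\mathsf N(F)$. Moreover, $\mathsf N$ does not increase if we repeat or drop members, append zero matrices, or multiply all members on one side by a fixed stochastic matrix. These facts follow directly from the definition.

**(b)** We have $\mathsf N(F+F')\le\mathsf N(F)+\mathsf N(F')$.

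Given representations with bounds $\alpha,\beta>0$, use the first with probability $p=\alpha/(\alpha+\beta)$ and the second otherwise. Divide their coefficients by $p$ and $1-p$, respectively. The second moments are at most $\alpha^2/p+\beta^2/(1-p)=(\alpha+\beta)^2$.

**(c)** If $F$ has at most $J$ nonzero members, each with zero row sums and norm at most $\epsilon$, then $\mathsf N(F)\le\epsilon\sqrt J$.

In each row of $F_r$, the positive and negative parts have the same mass, at most $\epsilon/2$. Padding both with a common mass gives $F_r=\frac\epsilon2(W_r^+-W_r^-)$ with $W_r^\pm$ stochastic. Choose one of the $J$ indices and a sign uniformly. Take the corresponding matrix as $W$, set the chosen coefficient to $\pm J\epsilon$, and set the others to zero.

**(d)** Suppose $X_r=\mathbb E[\zeta_rW]$ for $0\le r<J$, where the $\zeta_r$ are orthogonal and $\mathbb E\zeta_r^2\le1/m$. Then the family of partial sums $(\sum_{r<j}F_rX_r)_{0\le j\le J}$ has $\mathsf N\le\sqrt{J/m}\;\mathsf N(F)$. The same holds for the products $X_rF_r$.

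To see this, take an independent representation $F_r=\mathbb E[\phi_rW']$. Use the matrix $W'W$, or $WW'$ for the reversed products, with coefficients $\sum_{r<j}\phi_r\zeta_r$. Independence and orthogonality eliminate the cross terms in their second moments.

### A.2 A Recursion over Time Scales

Let $b=\lfloor1/(2\delta)\rfloor$. Then $d_i\le1/2$ for $i\le b$, and $k/b\le4k\delta$. Take $A$ from (5) with $\rho=1/2$. Define

$$K_r^{J,n}=Q^{rb}P^{(J-r)b+nk},\qquad\Psi(J,n)=\mathsf N\big((K^{J,n}_r-K^{J,n}_0)_{0\le r\le J}\big).$$

The identity

$$K_r^{J+J',n}-K_0^{J+J',n}=\big(K^{J,n}_{\min(r,J)}-K^{J,n}_0\big)P^{J'b}+Q^{Jb}\big(K^{J',n}_{\max(r-J,0)}-K_0^{J',n}\big),$$

together with (a) and (b), gives

$$\Psi(J+J',n)\le\Psi(J,n)+\Psi(J',n). \tag{10}$$

We claim that, for $1\le J\le m$ and $Jb\le k$,

$$\Psi(J,4m)\le2\sqrt{J/m}\,\big(1+\Psi(J,m)\big)+16\,\eta m\sqrt J. \tag{11}$$

Let $h(\tau)=Q^\tau P^{4mk+Jb-\tau}$, so that $K_j^{J,4m}=h(jb)$. Abbreviate $K_r=K_r^{J,m}$, and let $\operatorname{av}_i$ denote the average over $m<i\le2m$. Since $\|h(\tau+ik)-h(\tau)\|\le2i\eta$,

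$$h(jb)-h(0)=\operatorname{av}_i\big[h(ik+jb)-h(ik)\big]+E^0_j,\qquad\|E^0_j\|\le8m\eta,\quad E^0_0=0.$$

Telescope the bracket in steps of $b$, and split $Q^b-P^b=(A-P^b)+(Q^b-A)$. This gives

$$h(jb)-h(0)=\sum_{r<j}\big(K_rX_r+Y_rK_{r+1}+E_r+E_r'\big)+E_j^0, \tag{12}$$

where

$$\begin{aligned}
X_r&=\operatorname{av}_i\,P^{(i-m)k-(J-r)b}(A-P^b)P^{(4m-i)k+(J-r-1)b},\\
E_r&=\operatorname{av}_i\,Q^{rb}(Q^{ik}-P^{ik})(A-P^b)P^{(4m-i)k+(J-r-1)b},\\
Y_r&=\operatorname{av}_i\,Q^{ik+rb}(Q^b-A)Q^{(3m-i)k-(r+1)b},\\
E'_r&=\operatorname{av}_i\,Q^{ik+rb}(Q^b-A)\big(P^{(3m-i)k}-Q^{(3m-i)k}\big)P^{mk+(J-r-1)b}.
\end{aligned}$$

**Main terms.** Each product in $X_r$ has total length $3mk$, counting the middle factor as $b$ steps. Because $Jb\le k$, all exponents are non-negative, and the middle blocks for distinct pairs $(i,r)$ are disjoint.

Lemma 1 therefore represents all the $X_r$ with one $W$. Their coefficients are averages of disjoint sets of $m$ independent signs, so (d) applies. The same holds for the $Y_r$. Since $\mathsf N(K)\le1+\Psi(J,m)$, the main terms of (12) contribute at most the first term of (11).

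**Error terms.** In $E_r$, substitute

$$Q^{ik}-P^{ik}=\sum_{l<i}Q^{lk}(Q^k-P^k)P^{(i-l-1)k}.$$

For each $l<2m$, factor out $Q^{rb+lk}(Q^k-P^k)$ on the left. It has norm at most $2\eta$. The remaining sum over $i$, with weights $1/m$, has norm at most $m^{-1/2}$ by Lemma 1. Hence $\|E_r\|\le4\eta\sqrt m$.

For $E_r'$, put $p=3m-i$ and substitute

$$P^{pk}-Q^{pk}=\sum_{l<p}Q^{(p-l-1)k}(P^k-Q^k)P^{lk}.$$

Factoring on the right gives $\|E'_r\|\le4\eta\sqrt m$ in the same way.

All the error matrices have zero row sums. By (a)–(c), the partial sums of $E_r+E_r'$ have $\mathsf N\le\sum_r\|E_r+E_r'\|\le8\eta J\sqrt m$. By (c), $\mathsf N(E^0)\le8\eta m\sqrt J$. Since $J\le m$, this proves (11).

**Solving the recursion.** Let $J_0$ be a power of four with $J_0b\le k$ and $\eta J_0^{3/2}\le2^{-17}$. We show by induction over powers of four $p\le J_0$ that

$$\Psi(J,1024p)\le1\qquad\text{for all }J\le p.$$

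For $p=1$, this follows from (c) and $\|Q^b-P^b\|\le1$. If it holds for $p$, then (11) gives

$$\Psi(J,4096p)\le\tfrac18+2^{14}\eta p^{3/2}\le\tfrac14\qquad(J\le p).$$

Every $J\le4p$ is a sum of at most four integers not exceeding $p$, so (10) completes the induction.

Put $n_0=1024J_0$. By (a), $\|Q^{Jb}P^{n_0k}-P^{n_0k+Jb}\|\le1$ for $J\le J_0$. Therefore

$$d_{n_0k+Jb}\le\tfrac12+n_0\eta\le\tfrac34\qquad(J\le J_0). \tag{13}$$

### A.3 Completing the Proof

The case $j=0$ follows from (3), and the case $k\delta\le1/2$ follows from Lemma 2. Otherwise, let

$$\Lambda=k\delta/\kappa=\min(k\delta,\eta^{-2/3})>\tfrac12.$$

Call $j\in\{1,\dots,k\}$ *good* if $d_{n_0k+j}\le3/4$ for some integer $0\le n_0\le\Lambda$. We claim that good $j$ satisfy

$$d_{nk+j}\le n\eta+\sqrt{18\Lambda/(n+1)}\qquad(n\ge0). \tag{14}$$

Write $n+1=p(n_0+1)+q$ with $0\le q\le n_0$, and note that $n_0+1\le3\Lambda$. If $p=0$, the right side of (14) exceeds $1$. If $p\ge1$, apply Lemma 2 to the lags $n_0k+j$ and $(n_0+1)k$, using $p-1$ copies of the latter. Append $qk$ steps using (3). The result is $d_{nk+j}\le n\eta+\sqrt{3/p}$, and $p\ge(n+1)/(6\Lambda)$. This proves (14).

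Next, every $j<k$ is a sum of $M\le2^{16}\kappa+2$ good integers. All integers up to $\min(b,k)$ are good, which suffices if $\Lambda<2^{12}$, because $k/b\le4\kappa\Lambda$.

If $\Lambda\ge2^{12}$, take a power of four $J_0\in(2^{-14}\Lambda,2^{-12}\Lambda]$. It meets the conditions for (13), and $1024J_0\le\Lambda$. So $b,2b,\dots,J_0b$ are also good. The bound on $M$ follows from $k/b\le2^{16}\kappa J_0$.

Finally, split $n$ into $M$ integers $n_i\ge\lfloor n/M\rfloor$, so that $n_i+1\ge(n+1)/M$. By (3) and (14),

$$d_{nk+j}\le n\eta+M^{3/2}\sqrt{\frac{18\Lambda}{n+1}}\le n\eta+C_0\kappa\sqrt{\frac{k\delta}{n+1}}.\qquad∎$$

## B Proof of Theorem 2

Let $\theta=\delta/(1-\delta)$ and $t=nk+j$, with $1\le j<k$. For $0\le r<k$, define weights

$$w_r=\mathbf 1\{r<j\}-\frac jk,\qquad\text{so that}\qquad\sum_rw_r=0,\qquad\nu:=\sum_rw_r^2=\frac{j(k-j)}k.$$

Take $b=1$ and $\rho=\delta$ in (5). The matrices $Q^\tau P^{t-\tau}$ are $k$-periodic in $\tau$. Their increments

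$$\Delta_\tau=Q^\tau(A-P)P^{t-\tau-1}+Q^\tau(Q-A)P^{t-\tau-1}$$

are therefore $k$-periodic and sum to zero over a period. Let $\ell=\lfloor\sqrt n\rfloor$ and $m=n-2\ell$, with $n$ large. Then

$$Q^t-P^t=\sum_{r<j}\Delta_r=\sum_{r<k}w_r\Delta_r=\sum_{r<k}\frac{w_r}m\sum_{i=\ell}^{n-\ell-1}\Delta_{ik+r}. \tag{15}$$

Fix $r$ and write $\tau=ik+r$. In the first term of $\Delta_\tau$, replace $Q^\tau$ by $P^\tau$. Since

$$Q^\tau-P^\tau=(Q^{\ell k+r}-P^{\ell k+r})P^{(i-\ell)k},$$

Lemma 1 bounds the change in the average over $i$ by $2d_{\ell k+r}\sqrt{\theta/m}$.

In the second term, replace $P^{t-\tau-1}$ by $Q^{t-\tau-1}$. With $u=(\ell+1)k+j-r-1\ge\ell k$, we have

$$P^{t-\tau-1}-Q^{t-\tau-1}=Q^{(n-\ell-1-i)k}(P^u-Q^u),$$

so this changes the average by at most $2d_u\sqrt{\theta/m}$. By Lemma 2 with $\rho=1-(1-\delta)^k$, both changes are $o(n^{-1/2})$, uniformly over pairs satisfying (1).

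After these replacements, (15) is the difference of two sums of the form in Lemma 1, one for $P$ and one for $Q$. Hence

$$d_t\le\mathbb E\Big|\frac1m\sum_{i,r}w_r\xi_{ik+r}\Big|+o(n^{-1/2})=(1+o(1))\sqrt{\frac{2\theta\nu}{\pi n}}=(1+o(1))\sqrt{\frac{2\theta\,j(k-j)}{\pi t}}. \tag{16}$$

The middle step is the central limit theorem. Absolute first moments converge because the normalized sums have bounded second moments.

For each residue $j$, comparison with an integral gives $\sum_{t\equiv j}\gamma^tt^{-1/2}\sim\sqrt{\pi H}/k$. Any fixed number of initial terms contributes only $O(1)$. Substituting (16) into (2) proves the upper bound.

### B.1 Proof of Tightness

Use a clock $c\in\mathbb Z_k$ and a position $x\in\mathbb Z^k/\mathbb Z\mathbf 1$, where $\mathbf 1$ is the all-ones vector. At clock value $c$, the environment adds a $\mathrm{Bernoulli}(\delta)$ variable to coordinate $c$, and the model subtracts such a variable. Thus $d_1\le\delta$.

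Over $k$ steps, the displacements are $\mathbf Z$ and $-\mathbf Z$, where $\mathbf Z$ has i.i.d. Bernoulli entries. If $\delta=1/2$, these have the same law modulo $\mathbf 1$, because $\mathbf 1-\mathbf Z$ is distributed as $\mathbf Z$. They also have the same law if $k=2$, because $Z_0-Z_1$ is symmetric. In either case $d_k=0$.

At clock value $j\ge1$, give reward $\mathbf 1\{\langle w,x\rangle>0\}$, using the weights associated with $j$. This is well defined because the weights sum to zero. Give no reward at clock value $0$, and start at $(0,0)$.

At time $nk+j$, the difference in expected reward is $\mathbb E\,\mathrm{sign}(S'_n+U)$. Here $S'_n$ is a sum of $n$ independent copies of the symmetric variable $\langle w,\mathbf Z\rangle$, whose variance is $\delta(1-\delta)\nu$. The independent variable $U\sim(1-j/k)\,\mathrm{Bin}(j,\delta)$ has mean $\delta\nu$.

The support of $\langle w,\mathbf Z\rangle$ contains zero and generates $a\mathbb Z$, where $a=\gcd(j,k)/k$. The lattice local limit theorem (Durrett, 2019, Section 3.5) gives, for each fixed $x\in a\mathbb Z$,

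$$\Pr(S'_n=x)\sim\frac a{\sqrt{2\pi n\delta(1-\delta)\nu}}.$$

The variable $U$ is bounded and lies in $a\mathbb Z$, so $(-U,U]$ contains exactly $2U/a$ lattice points. By the symmetry identity (8),

$$\mathbb E\,\mathrm{sign}(S'_n+U)\sim\frac{2\delta\nu}{\sqrt{2\pi n\delta(1-\delta)\nu}}=\sqrt{\frac{2\theta\nu}{\pi n}}.$$

This matches (16) for every residue simultaneously, and summing over time gives the claimed value error. As in Section 3.4, reducing positions modulo a large integer approximates the example arbitrarily well with finitely many states. ∎
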